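\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Bayesian Forest Learning from Incomplete Data\\ and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how often each pair of variables must be observed together, in $n$ incomplete samples of $p$ variables, for the forest with the largest exact posterior probability to be correct. The source is a spanning tree over a fixed alphabet, with edge probabilities and edge mutual information bounded away from zero. The missing locations are arbitrary but independent of the values. A pairwise Chow-Liu rule needs only $O(\log p)$ joint observations. We show that the Bayes rule needs exponentially more in the worst case, for every prior that does not depend on the missing locations and whose code has pointwise redundancy at most $\sqrt n$. For alphabets with at least eight letters, $p\geq7$, and $n$ above a fixed power of $p$, the best such prior needs
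$\Theta(p\min\{\log n,\ p+\log\log n\})$
joint observations. For three or more letters, we prove the lower bound $\Omega(p\log(\log n/\log p))$. We also give a single source on which every prior with positive continuous densities is almost surely inconsistent, although on the order of $p\log n$ samples are complete.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{F}{orests} are among the few graphical models whose structure is easy to learn. From complete data, the algorithm of Chow and Liu \cite{cl} finds the maximum likelihood tree, and with suitable priors and weights it finds the structure with the maximum posterior probability \cite{mj,suzuki}. When the edges are well separated, a sample size logarithmic in the number of variables suffices; see, for example, \cite{tan}.

In this paper, the data frame has $n$ rows and $p$ columns, and some of its entries are missing. We call the pattern of observed entries the \emph{mask}, and we write $n(i,j)$ for the number of rows in which both $X^{(i)}$ and $X^{(j)}$ are observed.

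Suzuki \cite{suzuki} proposed two Chow-Liu weights for such frames. The weight $J^n$ aims at the maximum posterior probability. The weight $K^n$ is consistent whenever every $n(i,j)$ diverges. He showed that $J^n$ can be inconsistent, and he asked exactly when Bayes optimality and consistency disagree.

His example concerns a product-form score, which differs from the marginal likelihood obtained by summing over the missing values (Section II). It also concerns one family of priors. One may therefore hope that the exact posterior, perhaps with a better prior, achieves both goals at once. We show that this is impossible, and we determine by how much it fails.

Let $m=\min_{i\ne j}n(i,j)$. Suppose that the source is a spanning tree with nondegenerate edges over a fixed alphabet of size $\alpha$. The weight $K^n$ succeeds with $m=O(\log p)$, whatever $n$ is. Now consider all priors that do not depend on the mask and have pointwise redundancy at most $\sqrt n$. For $\alpha\geq8$, $p\geq7$, and $n\geq p^C$, we prove that the best of them needs, in the worst case over sources and masks, a value of $m$ of order exactly
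\begin{equation}\label{phi}
\varphi(p,n):=p\,\min\{\log n,\ p+\log\log n\}\ .
\end{equation}
The lower bound holds even if $m$ of the rows are complete. Those rows alone identify the tree, and the Bayes rule errs when it is given them together with further correct but incomplete rows. No computational assumption is involved.

Apart from \cite{suzuki}, the closest work is that of Robins and Ritov \cite{rr} and Ritov et al.\ \cite{coda}. They showed that Bayes estimators that ignore the sampling design can fail in infinite- or high-dimensional estimation problems, in some cases for every prior. Our problem is to select one of finitely many parametric models, and the failure occurs already for seven ternary variables. Csisz\'ar and Shields \cite{cs} proved that a particular Bayes estimator of Markov order is inconsistent, using infinitely many candidate models. For priors in regression model selection with missing values, see \cite{gd}. We know of no earlier lower bound for forests that covers all universal priors.

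We borrow several ideas. Theorem \ref{smooth} rests on the observation of Geiger, Heckerman, and Meek \cite{ghm} that a marginal likelihood charges only for identifiable parameters. One construction in Appendix A is inspired by the encoding of parities in hidden Markov models by Mossel and Roch \cite{mr}. The upper bound combines the testing method for posterior contraction \cite{gv} with an iteration of the kind introduced by Rubio de Francia \cite{rdf}.

Section II defines the exact Bayes rule and records two standard bounds. Section III presents a pair of trees that incomplete data can confuse and treats smooth priors. Section IV gives the lower bound for arbitrary universal priors and a prior that attains it. Section V summarizes the results and lists open cases.

\section{Forest Learning with the Exact Posterior}

Let $V=\{1,\cdots,p\}$, and let each variable take values in $\{0,\cdots,\alpha-1\}$. For a forest $(V,E)$, let $\Theta(E)$ be the set of distributions that factorize according to it. We write $Q_S$ for the marginal of $Q$ on $S\subseteq V$, and we call a marginal on two vertices a \emph{table}. Logarithms are natural.

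Fix $0<\gamma\leq1/(72\alpha^4)$. A source $P$ is \emph{regular} with tree $T$ if $T$ is a spanning tree, $P\in\Theta(T)$, and on every edge of $T$ all entries of the table and the mutual information $I(i,j)$ are at least $\gamma$. Every outcome of every marginal of $P$ then has probability at least $\gamma^p$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha$ and $\gamma$ and may change from line to line.

A mask is a nonrandom sequence $S_1,\cdots,S_n$ of subsets of $V$, possibly empty. The rows are independent, and row $k$ is observed on $S_k$. Thus a frame $x=(x_1,\cdots,x_n)$ has likelihood $Q(x)=\prod_kQ_{S_k}(x_k)$. A random mask that is independent of the values is handled by conditioning on it.

A \emph{prior} is any probability measure $\pi$ on the pairs $(E,Q)$ with $Q\in\Theta(E)$. It may depend on $p$ and $n$, but not on the mask. The posterior probability of $E$ is proportional to
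$$M(E,x):=\int_{\Theta(E)}Q(x)\,\pi(E,dQ)\ ,$$
and the \emph{Bayes rule} selects a maximizer, with ties broken arbitrarily.

The score $R^n(E)$ that $J^n$ maximizes in \cite[Section III]{suzuki} is a different quantity. For instance, if $E=\{\{1,2\},\{2,3\}\}$ and the second column is entirely missing, that score treats the other two columns as independent. Members of $\Theta(E)$ can make them dependent, and $M(E,x)$ accounts for this.

The number $-\log M(E,x)$ is the length of a code for the forest and the frame. We define its pointwise redundancy by
$$R_n:=\max\Big\{1,\ \sup\log\frac{P(x)}{M(T,x)}\Big\}\ ,$$
where the supremum is over regular sources $P$, with their trees $T$, and complete frames $x$ with $n$ rows. Summing over the missing values gives, for every mask,
\begin{equation}\label{red}
M(T,x)\geq e^{-R_n}P(x)\ .
\end{equation}
There are at most $p^p$ forests. Hence the uniform prior on forests, with Dirichlet$(1/2)$ priors on the conditional probabilities, has $R_n=O(p\log(np))$ \cite{kt}. Every fixed prior with full support has $R_n=o(n)$, because the regular sources form a compact set of strictly positive distributions.

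We use the weight $K^n(i,j)$ with Dirichlet$(1/2)$ measures. All we need is that it differs from the empirical mutual information of the $n(i,j)$ available rows by $O(\log n(i,j)/n(i,j))$ \cite[Appendix A]{suzuki}. The following bounds use standard arguments.

\begin{prop}\label{basic}
Let the source be regular, and let $n(i,j)\geq m$ for all pairs. The Chow-Liu algorithm with $K^n$ errs with probability at most $Cp^2e^{-cm}$. The Bayes rule errs with probability at most $C(p^2+e^{R_n})e^{-cm}$.
\end{prop}
{\it Proof of Proposition \ref{basic}}:
The channel along any edge of $T$ is a mixture, with weight $\alpha\gamma$, of a channel with uniform output and some other channel. By convexity and data processing, $I(i,k)\leq(1-\alpha\gamma)I(e)$ whenever $\{i,k\}\notin T$ and $e$ is an edge on the path from $i$ to $k$. Thus $I(e)-I(i,k)\geq2\gamma^2$. It follows that $T$ is the unique maximum weight forest for any weights within $\gamma^2/2$ of $I$.

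Choose $\theta>0$ such that tables within $2\theta$ of each other in $\|\cdot\|_1$ have mutual information within $\gamma^2/4$. Let $\cG$ be the event that all empirical tables are within $\theta$ of those of $P$. Hoeffding's inequality gives $P(\cG^c)\leq Cp^2e^{-cm}$. On $\cG$, the weight $K^n$ selects $T$ once $m\geq C$.

If $Q\in\Theta(E)$, then $E$ has maximum weight for the mutual information of $Q$ \cite{cl}. Therefore
\begin{equation}\label{sep}
Q\in\Theta(E),\ E\neq T\ \Longrightarrow\ \max_{i\ne j}\|Q_{ij}-P_{ij}\|_1>2\theta\ ,
\end{equation}
and such a $Q$ has $Q(\cG)\leq Ce^{-cm}$. If the Bayes rule errs at $x$, then (\ref{red}) gives $P(x)\leq e^{R_n}\sum_{E\neq T}M(E,x)$. Summing over those $x$ that lie in $\cG$ completes the proof. \QEDB

The rest of the paper determines whether the factor $e^{R_n}$ reflects a real loss.

\section{Forest Learning with Smooth Priors}

Let $1,f_1,\cdots,f_{\alpha-1}$ be an orthonormal basis for the uniform distribution on the alphabet. Put $f=(f_1,\cdots,f_{\alpha-1})^\top$, so that $|f(x)|^2=\alpha-1$, and let
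$$A_{ij}:=\EE[f(X^{(i)})f(X^{(j)})^\top]=A_{ji}^\top\ .$$
For a tree distribution $Q$ whose single-variable marginals are uniform,
\begin{equation}\label{table}
Q_{ij}(x,y)=\alpha^{-2}\{1+f(x)^\top A_{ij}f(y)\}\ ,\qquad A_{ik}=A_{ij}A_{jk}\ \text{ if $j$ lies between $i$ and $k$}\ .
\end{equation}
We specify sources by their edge matrices. Put $\kappa=1/(6\alpha)$. Each edge matrix below has operator norm at most $3\kappa$ and an entry of at least $\kappa$. Its table therefore has entries between $1/(2\alpha^2)$ and $3/(2\alpha^2)$, and is at distance at least $\kappa/\alpha$ from the uniform table. By Pinsker's inequality, its mutual information is at least $1/(72\alpha^4)$. Hence all sources below are regular.

\begin{example}\label{two}
Let $\alpha\geq3$, let $\be_1,\be_2,\cdots$ be the standard basis of $\mathbb R^{\alpha-1}$, and put
$$D:=\Id-\be_2\be_2^\top\ ,\qquad G:=2\,\Id-\be_1\be_1^\top-\be_1\be_2^\top\ .$$
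Then $G\be_1=\be_1$ and $G^{-\top}\be_1=\be_1+\be_2/2$, while $G\be_u=2\be_u$ and $G^{-\top}\be_u=\be_u/2$ for $u\geq3$.

The trees $T_0$ and $T_1$ of Figure \ref{fig} have five vertices $h,g,a,b,w$ and a set of leaves $\ell$ attached to $h$. They differ in one edge:
\begin{equation}\label{core}
A_{hg}=\kappa G,\quad A_{ab}=\kappa\,\Id,\quad A_{hw}=\kappa D,\qquad
\begin{cases}A_{gb}=\kappa D&\text{in }T_0\ ,\\ A_{ha}=\kappa G^{-\top}D&\text{in }T_1\ .\end{cases}
\end{equation}
The leaves have
\begin{equation}\label{leaf}
A_{\ell h}=\kappa\{\be_1(\be_1+\delta\be_3)^\top+\bs_\ell\be_2^\top\}\ ,
\end{equation}
where $0\leq\delta\leq1$ is fixed and the vectors $\bs_\ell$, with $|\bs_\ell|\leq1$, are free. When $\delta=0$ we do not need $\be_3$. Further subtrees, identical in $T_0$ and $T_1$, may be attached to $w$ or $b$.

By (\ref{table}), both trees give $A_{ga}=\kappa^2D$, and $A_{\ell w}$ does not depend on $\bs_\ell$. Let $\cE$ consist of $\{g,a\}$, the pairs $\{\ell,w\}$, and all common edges other than the $\{\ell,h\}$. The tables on $\cE$ then depend neither on the tree nor on the $\bs_\ell$. On the other hand,
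\begin{equation}\label{query}
A_{\ell b}=\begin{cases}
\kappa^2A_{\ell h}GD=\kappa^3\be_1(\be_1+2\delta\be_3)^\top&\text{in }T_0\ ,\\[2pt]
\kappa^2A_{\ell h}G^{-\top}D=\kappa^3\{\be_1(\be_1+\tfrac12\delta\be_3)^\top+\tfrac12\bs_\ell\be_1^\top\}&\text{in }T_1\ .
\end{cases}
\end{equation}
Once the tables on $\cE$ are known, $T_0$ predicts the table of $\{\ell,b\}$ at no cost, whereas $T_1$ still has to learn $\bs_\ell$.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\foreach \t in {0,1}{
\begin{scope}[xshift=\t*6.5cm]
\node[v] (h\t) at (0,1.2) {$h$};
\node[v] (g\t) at (0,0) {$g$};
\node[v] (a\t) at (1.5,1.2) {$a$};
\node[v] (b\t) at (1.5,0) {$b$};
\node[v] (w\t) at (0,2.4) {$w$};
\node[v] (l\t) at (-1.5,2) {$\ell$};
\node[v] (k\t) at (-1.5,0.4) {$\ell'$};
\node at (-1.5,1.3) {$\vdots$};
\node at (1.5,2.3) {$T_{\t}$};
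\draw (h\t)--(g\t) (a\t)--(b\t) (h\t)--(w\t) (h\t)--(l\t) (h\t)--(k\t);
\end{scope}}
\draw[very thick] (g0)--(b0) (h1)--(a1);
\end{tikzpicture}
\caption{The two trees of Example \ref{two}.}\label{fig}
\end{figure}

We say that $Q\in\Theta(T_t)$, $t=0,1$, is \emph{$\eta$-pinned} if its tables on $\cE$ are within $\eta$ in $\|\cdot\|_1$ of those of Example \ref{two}. Its marginals need not be uniform.

\begin{lemma}\label{pin}
Let $\eta\leq c$, let $Q\in\Theta(T_t)$ be $\eta$-pinned, and put $\bs_\ell:=A_{\ell h}\be_2/\kappa$, computed under $Q$. Then $Q$ satisfies (\ref{table})--(\ref{query}) up to $O(\eta)$.
\end{lemma}
{\it Proof of Lemma \ref{pin}}:
Every vertex belongs to a pair in $\cE$, so every single-variable marginal is within $\eta$ of uniform. Expanding $Q_{ij}$ in the basis gives the first part of (\ref{table}) up to $O(\eta)$. The identity $Q_{ik}(x,z)=\sum_yQ_{ij}(x,y)Q_{jk}(y,z)/Q_j(y)$ gives the second.

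The three common edges in (\ref{core}) belong to $\cE$. Up to $O(\eta)$, the matrix $A_{ga}=\kappa^2D$ equals $\kappa A_{gb}$ in $T_0$ and $\kappa G^\top A_{ha}$ in $T_1$, which determines the fourth edge. The pair $\{\ell,w\}$ determines $A_{\ell h}D$, which gives (\ref{leaf}). All matrices are bounded, so multiplication gives (\ref{query}). \QEDB

Call a prior \emph{smooth} if it does not depend on $n$ and has, on each $\Theta(E)$, a density in the conditional probabilities that is positive and continuous in the interior. Dirichlet priors are smooth.

\begin{theorem}\label{smooth}
There are constants $c,C$ such that the following hold.
\begin{enumerate}
\item If the source is regular and $\min n(i,j)\geq Cp\log n$ for all large $n$, then the Bayes rule of every smooth prior is almost surely correct for all large $n$.
\item If $\alpha\geq3$ and $p\geq7$, there are a regular source and an infinite mask, with at least $cp\log n$ complete rows among the first $n$ for all large $n$, such that under every smooth prior the posterior probability of the true tree tends to zero almost surely.
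\end{enumerate}
\end{theorem}
{\it Proof of Theorem \ref{smooth}}:
In this proof only, $c'$, $O(\cdot)$, and $o(\cdot)$ may also depend on $p$, the prior, and the sample path. Integrating over a ball of radius $1/n$ gives $R_n\leq\alpha^2p\log n+O(1)$. Part 1 follows from Proposition \ref{basic} and the Borel-Cantelli lemma.

For part 2, let $P$ be the source on $T_1$ with $p-5$ leaves, $\delta=0$, and all $\bs_\ell=0$. Let $\cE'$ be $\cE$ together with the pairs $\{\ell,b\}$. For large $n$, let $m=\lceil cp\log n\rceil$ of the first $n$ rows be complete, and let the other rows cycle through $\cE'$. Write $z$ for these other rows, and put $\rho(Q)=\max_{e\in\cE'}\|Q_e-P_e\|_1$.

If $z$ has $N_e$ rows on the pair $e$, with empirical table $\hat P_e$, then
\begin{equation}\label{lr}
\log\frac{Q(z)}{P(z)}=\sum_eN_e\{\KL(\hat P_e\|P_e)-\KL(\hat P_e\|Q_e)\}\ .
\end{equation}
By the law of the iterated logarithm, $n\|\hat P_e-P_e\|_1^2=O(\log\log n)$ almost surely. Hence (\ref{lr}) is at most $O(\log\log n)-c'n\rho(Q)^2$ for all $Q$. It is at least $-O(\log\log n)$ when $\rho(Q)=O(n^{-1/2})$.

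We use the marginals and the edge matrices as coordinates. Both trees have the same number $k$ of them. Consider first $Q\in\Theta(T_1)$. If $\rho(Q)\leq n^{-1/2}\log n$, then Lemma \ref{pin} and (\ref{query}) show that all coordinates are within $O(n^{-1/2}\log n)$ of those of $P$. These $Q$ have prior mass at most $n^{-k/2+o(1)}$, and their likelihood ratio on the complete rows is $1+o(1)$. For the other $Q$, the ratio is at most $e^{-c'\log^2n}$ on $z$ and at most $\gamma^{-pm}=n^{O(1)}$ on the complete rows. Thus, for the whole frame $x$,
$$M(T_1,x)\leq n^{-k/2+o(1)}P(x)\ .$$

In $\Theta(T_0)$, all sources of Example \ref{two} with $|\bs_\ell|\leq1/p$ have $\rho=0$. They form a set of dimension $k'=(p-5)(\alpha-1)$, whose $n^{-1/2}$-neighborhood has prior mass at least $c'n^{-(k-k')/2}$. On a complete row, exchanging the edge changes the likelihood by a factor of at most 3, and each leaf changes it by a factor within $1\pm1/p$. For large $n$, the likelihood ratio in this neighborhood is therefore at least $1/10$ per complete row. Thus
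$$M(T_0,x)\geq 10^{-m}n^{-(k-k')/2-o(1)}P(x)\ .$$
Since $k'/2\geq p/4$, we have $M(T_1,x)/M(T_0,x)\to0$ when $c$ is small. \QEDB

Part 1 covers the stationary ergodic masks of \cite{suzuki} that are independent of the values and show every pair with positive probability. In particular, the inconsistency in \cite[Example 2]{suzuki} disappears under the exact posterior. Part 2 shows that the conclusion drawn from that example \cite[Proposition 6]{suzuki} nevertheless holds for the exact posterior, on a mask for which $K^n$ is strongly consistent.

\section{Forest Learning with Arbitrary Universal Codes}

A prior could escape Theorem \ref{smooth} by giving extra mass to the set where all $\bs_\ell=0$. To defeat every prior, we use many masks. There will be $d$ groups of leaves and $J$ ways to observe each group. Each of the $J^d$ masks requires extra mass on a different part of $\Theta(T_1)$, and these parts are disjoint. The prior cannot simply favor all of $\Theta(T_1)$, because the rule must also be correct when $T_0$ is true.

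The next lemma, proved in Appendix A, supplies these masks. A \emph{block} is a finite list of subsets of $V$, that is, a part of a mask. Put $\Lambda:=C_0p^2J$, where $C_0$ is a sufficiently large integer constant.

\begin{lemma}\label{design}
There are integer constants $C_1,C_2$ with the following property. Assume either
\begin{itemize}
\item[(a)] $\alpha\geq3$, $p\geq7$, $J\geq2$, $d=\lfloor(p-5)/2\rfloor$, and $H=\Lambda^{20J}$; or
\item[(b)] $\alpha\geq8$, $p\geq30$, $J=2^r$ with an integer $2\leq r\leq p/10$, $d=p-6-3r$, and $H=\Lambda^{C_1}$.
\end{itemize}
Then there are a regular source $P^0$ on $T_0$, regular sources $P^\sigma$ on $T_1$ for $\sigma\in\{1,\cdots,J\}^d$, a family $\cE$ of at most $2p$ pairs, and blocks $B_{ij}$ for $i\leq d$ and $j\leq J$, such that the following hold. Here ``pinned'' means that the tables on $\cE$ are within $\eta:=1/H$ of those of $P^0$.
\begin{enumerate}
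\item Every $P^\sigma$ has the same tables on $\cE$ as $P^0$.
\item For $m\leq pJ$, there is a random pair $(x,x')$ of complete frames with $m$ rows such that $x$ is drawn from $P^0$, the law of $x'$ is within $1/100$ in total variation of that of $m$ rows from any $P^\sigma$, and
$$C_2^{-m}Q(x)\leq Q(x')\leq C_2^mQ(x)$$
for every pinned $Q$ in $\Theta(T_0)$ or $\Theta(T_1)$.
\item The blocks $B_{1\sigma_1},\cdots,B_{d\sigma_d}$ have at most $H$ rows in total. The laws of their data $y$ under $P^0$ and $P^\sigma$ are within $1/100$ in total variation. Moreover, $Q(y)\geq P^0(y)/2$ for every $y$ and every pinned $Q\in\Theta(T_0)$.
\item There are events $\cG_{ij}$, determined by the data of $B_{ij}$, such that $P^0(\cG_{ij})\geq1-1/(100d)$ and
$$\sum_{j=1}^JQ(\cG_{ij})\leq2$$
for every $i$ and every pinned $Q\in\Theta(T_1)$.
\end{enumerate}
\end{lemma}

We can now state the main result.

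\begin{theorem}\label{lower}
Let $\alpha\geq3$ and $p\geq7$, and take any prior with $\nu:=n/R_n\geq p^C$. Then there are a regular source and a mask with $n$ rows, of which at least
\begin{equation}\label{low1}
cp\log\frac{\log\nu}{\log p}
\end{equation}
are complete, such that the Bayes rule errs with probability at least $2/5$. If $\alpha\geq8$, then (\ref{low1}) can be replaced by
\begin{equation}\label{low2}
cp\min\{\log\nu,\ p+\log\log\nu\}\ .
\end{equation}
\end{theorem}
{\it Proof of Theorem \ref{lower}}:
Take the objects of Lemma \ref{design} and an integer $m\leq pJ$. For now, assume that
\begin{equation}\label{cond}
H^5\leq\nu\ ,\qquad 1000\,(2/J)^dC_2^{2m}\leq1\ .
\end{equation}
Let $z$ consist of $N:=\lceil R_n\rceil H^4$ rows from $P^0$ on each pair in $\cE$. Independently, draw $(x,x')$ as in property 2. Independently again, draw $\sigma$ uniformly and then draw $y$ from $P^0$ on the blocks $B_{i\sigma_i}$. We compare the frames $(z,x)$ and $(z,x',y)$. Each has $m$ complete rows and at most $2pN+2H\leq R_nH^5\leq n$ rows in all, and we add empty rows to reach $n$.

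Write $M_t$ for $M(T_t,\cdot)$, and $\bar M_t$ for the same integral restricted to pinned $Q$.

{\it Step 1: Only pinned distributions matter.}
Let $\mathcal Z$ be the event that every empirical table of $z$ is within $\xi:=\eta/(10\alpha\sqrt p)$ of that of $P^0$. By Chebyshev's inequality, it fails with probability at most $2p\alpha^2/(N\xi^2)\leq1/100$. On $\mathcal Z$, we bound the first divergence in (\ref{lr}) by the $\chi^2$ divergence and the second by Pinsker's inequality. For every $Q$ that is not pinned, this gives
$$\log\frac{Q(z)}{P^0(z)}\leq N\Big\{4p\alpha^2\xi^2-\frac{(\eta-\xi)^2}2\Big\}\leq-\frac{R_nH^2}4\ .$$
Any frame $u$ with at most $2H$ rows has $Q(u)\leq\gamma^{-2pH}P^0(u)$. By (\ref{red}), and since $H\geq C_0p^2$, we obtain on $\mathcal Z$
\begin{equation}\label{off}
M_t(z,u)-\bar M_t(z,u)\leq e^{R_n-R_nH^2/4}\gamma^{-2pH}M_0(z,u)\leq\tfrac14M_0(z,u)\ ,\qquad t=0,1\ .
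\end{equation}

{\it Step 2: The prior cannot favor $T_1$ too much.}
If the rule errs on $(z,x)$ with probability at least $2/5$, then $P^0$ is the required source. Otherwise, $M_1(z,x)\leq M_0(z,x)$ with probability at least $3/5$. When this and $\mathcal Z$ both occur, (\ref{off}) gives $\bar M_1(z,x)\leq\frac43\bar M_0(z,x)$. By property 2,
\begin{equation}\label{balance}
\bar M_1(z,x')\leq\tfrac43C_2^{2m}\bar M_0(z,x')\ .
\end{equation}

{\it Step 3: A random mask removes almost all of the mass of $T_1$.}
Put $\cG=\bigcap_i\cG_{i\sigma_i}$, which has probability at least $99/100$. For pinned $Q\in\Theta(T_1)$, the independence of the rows and property 4 give
$$\EE_{\sigma,y}\Big[1_{\cG}\frac{Q(y)}{P^0(y)}\Big]=\prod_{i=1}^d\frac1J\sum_{j=1}^JQ(\cG_{ij})\leq(2/J)^d\ .$$
Multiply by $Q(z,x')$, integrate over $Q$, and apply Markov's inequality. Except with probability $2/100$,
\begin{equation}\label{thin}
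\bar M_1(z,x',y)\leq100\,(2/J)^dP^0(y)\bar M_1(z,x')\ .
\end{equation}
In contrast, property 3 gives $P^0(y)\bar M_0(z,x')\leq2M_0(z,x',y)$. We combine this with (\ref{cond})--(\ref{thin}). With probability at least $0.57$,
$$M_1(z,x',y)\leq\Big\{\frac{800}3(2/J)^dC_2^{2m}+\frac14\Big\}M_0(z,x',y)<M_0(z,x',y)\ .$$
Given $\sigma$, properties 1--3 show that the law of $(z,x',y)$ is within $2/100$ of that of a frame from $P^\sigma$. Hence, for some $\sigma$, the rule errs under $P^\sigma$ with probability at least $0.55$.

{\it Step 4: Choice of the parameters.}
In both cases of Lemma \ref{design}, $d\geq p/8$. Take $m=\lfloor c_1d\log J\rfloor$, with a constant $c_1\leq1$ so small that $C_2^{2m}\leq J^{d/2}$. Once $J$ exceeds a constant $J_0$, the second condition in (\ref{cond}) holds and $m\geq cp\log J$.

In case (a), put $L=\log\nu/\log p$ and $J=\lfloor c\sqrt L\rfloor$. Then $\log H^5=O(J^2\log p)$, which is at most $\log\nu$ for small $c$. As $L$ exceeds a large constant, $J\geq\max\{J_0,L^{1/4}\}$. This proves (\ref{low1}).

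In case (b), let $p$ exceed a large constant, and put $r=\lfloor\min\{p/10,c\log\nu\}\rfloor$. Then $J\geq J_0$, and $\log H^5=O(\log p+r)$ is at most $\log\nu$. We obtain $m\geq cp\min\{p,\log\nu\}$. For bounded $p$, this bound already follows from (\ref{low1}). Finally,
$$\min\{\log\nu,\ p+\log\log\nu\}\leq2\min\{p,\log\nu\}+\log L\ ,$$
so the better of the two constructions gives (\ref{low2}). \QEDB

For a fixed prior with full support, $\nu\to\infty$. Hence, already for seven ternary variables, no number of complete rows makes its Bayes rule uniformly reliable. Unlike in Theorem \ref{smooth}, the unfavorable source may depend on the prior and on $n$.

The bound (\ref{low2}) is attained. In Appendix B we construct a prior that repeatedly passes mass from each distribution to its neighbors, in the sense of all masks at once.

\begin{theorem}\label{upper}
For all $\alpha,p\geq2$, there is a prior, independent of $n$, with $R_n=O(p\log(np))$ and the following property. For $n\geq\max\{p,16\}$, every regular source, and every mask with $\min n(i,j)\geq m$, the Bayes rule errs with probability at most $\exp\{C\varphi(p,n)-cm\}$.
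\end{theorem}

Let $m^*(p,n)$ be the least $m$ for which some prior with $R_n\leq\sqrt n$ has error probability at most $1/3$ for all regular sources and all $n$-row masks with $\min n(i,j)\geq m$. Such a prior has $\nu\geq\sqrt n$. For $\alpha\geq8$, $p\geq7$, and $n\geq p^C$, Theorems \ref{lower} and \ref{upper} therefore give
$$c\,\varphi(p,n)\leq m^*(p,n)\leq C\varphi(p,n)\ .$$
In particular, Dirichlet priors are optimal up to a constant factor when $p^C\leq n\leq2^p$.

\section{Concluding Remarks}

We asked whether the two goals of \cite{suzuki}, Bayes optimality and consistency, can be met by one rule. For regular sources and worst-case masks, the number of joint observations per pair behaves as follows:
\begin{enumerate}
\item $O(\log p)$ suffice for the weight $K^n$;
\item for $\alpha\geq3$ and $p\geq7$, the threshold for strong consistency with a smooth prior has order $p\log n$; and
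\item for $\alpha\geq8$, $p\geq7$, and $n\geq p^C$, the best prior with redundancy at most $\sqrt n$ needs order $p\min\{\log n,p+\log\log n\}$.
\end{enumerate}
Thus neither exact marginalization nor a different universal prior, chosen independently of the mask, removes the need for a separate consistent rule.

Some cases remain open. For $3\leq\alpha\leq7$, our bounds on $m^*$ match when $\log\log n\geq p$, but not for all $n$. We prove no lower bound for binary variables. Our upper bounds allow every forest as a candidate, but they assume that the true forest is connected.

\section*{Appendix A: Proof of Lemma \ref{design}}

The constants in this appendix do not depend on $C_0$. All sources are those of Example \ref{two}, with $\bs_\ell=s_\ell\be_1$ and $|s_\ell|\leq6/\Lambda$. We fix one $\sigma^0$ and give $P^0$ the same values $s_\ell$ as $P^{\sigma^0}$. For a pinned $Q$, let $s_\ell(Q)$ be the first coordinate of the vector $\bs_\ell$ in Lemma \ref{pin}.

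Each block consists of one or two \emph{groups}. A group has some number $N$ of rows on a common subset, and a statistic $\psi$ with $|\psi|\leq\alpha$. Let $\cG_{ij}$ be the event that, in each group of $B_{ij}$, the sample mean of $\psi$ is within $\Lambda/\sqrt N$ of $\EE_{P^0}\psi$. We say that $Q$ \emph{fits} the block if $|\EE_Q\psi-\EE_{P^0}\psi|\leq2\Lambda/\sqrt N$ in each group.

By Chebyshev's inequality, $P^0(\cG_{ij}^c)\leq2\alpha^2/\Lambda^2\leq1/(100d)$. If $Q$ does not fit, then likewise $Q(\cG_{ij})\leq\alpha^2/\Lambda^2\leq1/J$. Property 4 therefore follows once we show that, for each $i$, a pinned $Q\in\Theta(T_1)$ fits at most one $B_{ij}$.

\subsection*{Properties 1, 3, and 4 in case (a)}

Let $\delta=0$, and take $2d$ leaves $\ell_i,\ell_i'$. If one vertex remains, attach it to $w$ with the matrix $\kappa\,\Id$. Put
$$\tau_j=\Lambda^{-5j}\ ,\qquad N_j=\Lambda^{10j-2}\ .$$
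In $P^\sigma$, let $s_{\ell_i}=\tau_{\sigma_i}$ and $s_{\ell_i'}=\tau_{J+1-\sigma_i}$. We add the pairs $\{\ell_i,\ell_i'\}$ to the family $\cE$ of Example \ref{two}. Their matrices equal $\kappa^2(1+\tau_{J+1})\be_1\be_1^\top$ for every $\sigma$, so property 1 holds. By Lemma \ref{pin}, every pinned $Q$ satisfies
\begin{equation}\label{hyp}
s_{\ell_i}(Q)\,s_{\ell_i'}(Q)=\tau_{J+1}+O(\eta)\ .
\end{equation}

The block $B_{ij}$ has $N_j$ rows on $\{\ell_i,b\}$ and $N_{J+1-j}$ rows on $\{\ell_i',b\}$. The chosen blocks have at most $p\Lambda^{10J}\leq H$ rows in total. By (\ref{query}), a row on $\{\ell,b\}$ contributes $O(s_\ell^2)$ to the divergence between $P^\sigma$ and $P^0$. Since $N_j\tau_j^2=\Lambda^{-2}$, the total is $O(p/\Lambda^2)$, and Pinsker's inequality bounds the total variation. For pinned $Q\in\Theta(T_0)$, Lemma \ref{pin} gives a likelihood ratio of at least $1-O(\eta)$ per row, and $p\Lambda^{10J}\eta\leq1/\Lambda$. This proves property 3.

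On $\{\ell,b\}$, use $\psi=f_1(X^{(\ell)})f_1(X^{(b)})$. For pinned $Q\in\Theta(T_1)$, (\ref{query}) gives
$$\EE_Q\psi-\EE_{P^0}\psi=\kappa^3s_\ell(Q)/2+O(\eta)\ .$$
Hence, if $Q$ fits $B_{ij}$, then $|s_{\ell_i}(Q)|\leq C\Lambda^2\tau_j$ and $|s_{\ell_i'}(Q)|\leq C\Lambda^2\tau_{J+1-j}$. If it fits both $B_{ij}$ and $B_{ik}$ with $j<k$, then
$$|s_{\ell_i}(Q)s_{\ell_i'}(Q)|\leq C\Lambda^4\tau_k\tau_{J+1-j}\leq C\tau_{J+1}/\Lambda\ .$$
This contradicts (\ref{hyp}), because $\eta\leq\tau_{J+1}/\Lambda$. Property 4 follows.

\subsection*{Properties 1, 3, and 4 in case (b)}

Identify $0,\cdots,7$ with $\mathbb F_2^3$ by binary expansion, and put $\beta=\sqrt{\alpha/8}$. For $u=1,\cdots,7$, let $f_u(x)=\beta(-1)^{u\cdot x}$ if $x\leq7$ and $f_u(x)=0$ otherwise, and complete these to an orthonormal basis. For $u,u',u''\in\{1,\cdots,7\}$, the uniform mean of $f_uf_{u'}f_{u''}$ is $\beta$ if $u\oplus u'\oplus u''=0$ and is zero otherwise.

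Let $\delta=1/\Lambda$, and take $d$ leaves $\ell_i$. Attach to $b=b_0$ a path $b_1,\cdots,b_r$. Attach two vertices $o_{k,0},o_{k,1}$ to each $b_k$ with $k\geq1$, and one more vertex $o$ to $b_r$. Their matrices are
$$A_{b_{k-1}b_k}=\kappa(\be_1\be_2^\top+\be_3\be_4^\top),\quad
A_{b_ko_{k,t}}=\kappa(\be_3+2^{t/2^k}\be_7)\be_1^\top,\quad
A_{b_ro}=\kappa(\be_1+\be_3)\be_1^\top\ .$$
There are $5+d+3r+1=p$ vertices. Index the $J$ choices by $j\in\{0,1\}^r$, and put
$$O_j=\{o,o_{1,j_1},\cdots,o_{r,j_r}\}\ ,\qquad\lambda(j)=\prod_{k=1}^r2^{j_k/2^k}\ .$$
The numbers $\lambda(j)$ lie in $[1,2)$ and are at least $(\log2)/J$ apart. In $P^\sigma$, let $s_{\ell_i}=3\delta\lambda(\sigma_i)$. Property 1 holds with the family $\cE$ of Example \ref{two}.

Let $\omega$ be an outcome on $O_j$, and let $\epsilon_0,\cdots,\epsilon_r$ be the values of $f_1$ at its entries. We claim that
\begin{equation}\label{parity}
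\alpha^{r+1}P(\omega\,|\,X^{(b)}=x)=F(\omega)+\kappa(\kappa^2\beta)^r\epsilon_0\cdots\epsilon_r\{f_1(x)+\lambda(j)f_3(x)\}\ ,
\end{equation}
where $F$ depends neither on $x$ nor on which of our sources $P$ is.

To see this, pass the likelihood from $b_r$ to $b_0$, with a factor $\alpha$ for each observed vertex. The vertex $o$ contributes $1+\kappa\epsilon_0(f_1+f_3)$. Suppose that the function arriving at $b_k$ is $\mu_0+\mu_1f_1+\mu_3f_3$. It is multiplied by $1+\kappa\epsilon_k(f_3+2^{j_k/2^k}f_7)$. Since $1\oplus3=2$, $3\oplus7=4$, $1\oplus7=6$, and $3\oplus3=0$, the coefficients of $f_2$ and $f_4$ in the product are
$$\kappa\beta\epsilon_k\mu_1\qquad\text{and}\qquad\kappa\beta\epsilon_k2^{j_k/2^k}\mu_3\ .$$
Conditional expectation given $X^{(b_{k-1})}$ keeps constants, sends $f_2$ to $\kappa f_1$ and $f_4$ to $\kappa f_3$, and annihilates the other basis functions. Induction proves (\ref{parity}).

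By (\ref{parity}), the law on $\{\ell\}\cup O_j$ depends on the source only through $A_{\ell b}(\be_1+\lambda(j)\be_3)$. By (\ref{query}), the value of this vector in $T_1$ minus its value in $T_0$ is
\begin{equation}\label{diff}
\tfrac12\kappa^3\{s_\ell-3\delta\lambda(j)\}\be_1\ .
\end{equation}
Thus $P^\sigma$ and $P^0$ have exactly the same law on $\{\ell_i\}\cup O_{\sigma_i}$.

Put $\zeta=\kappa^{2r+4}/\beta$. Since $2^r\leq\Lambda$, there is an integer constant $q$ with $\zeta\geq\Lambda^{-q}$. Let $B_{ij}$ have $N=\Lambda^{2q+10}$ rows on $\{\ell_i\}\cup O_j$, and set $C_1=2q+12$. The chosen blocks have at most $pN\leq H$ rows.

For pinned $Q$, all the new edges belong to $\cE$, so $Q(\omega|X^{(b)})$ is within a factor $1+O(p\eta)$ of its value in (\ref{parity}). The vertex $b$ separates $\ell$ from $O_j$. If $Q\in\Theta(T_0)$, Lemma \ref{pin} therefore gives a likelihood ratio of at least $1-O(p\eta)$ per row. As $p^2N\eta\leq1/\Lambda$, property 3 follows.

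Use $\psi=f_1(X^{(\ell_i)})\prod_{k=0}^r(\epsilon_k/\beta)$. For pinned $Q\in\Theta(T_1)$, Lemma \ref{pin}, (\ref{parity}), and (\ref{diff}) give
$$\EE_Q\psi-\EE_{P^0}\psi=\tfrac12\zeta\{s_{\ell_i}(Q)-3\delta\lambda(j)\}+O(p\eta)\ .$$
If $Q$ fits $B_{ij}$, then $|s_{\ell_i}(Q)-3\delta\lambda(j)|\leq C\Lambda^{-4}$. The numbers $3\delta\lambda(j)$ are at least $\Lambda^{-2}$ apart, so this holds for at most one $j$. Property 4 follows.

\subsection*{Property 2}

Let $U=\{a,b\}$ in case (a) and $U=\{a,b,b_1,o_{1,0},o_{1,1}\}$ in case (b). Then $P^0$ and $P^{\sigma^0}$ have the same marginal on $V\setminus U$. In case (a), this is because $V\setminus U$ is a common subtree. In case (b), $V\setminus U$ consists of two common subtrees. They are independent under both sources, because the path between them passes through $b$ and $b_2$, and $A_{bb_2}=\kappa^2(\be_1\be_2^\top+\be_3\be_4^\top)^2=0$.

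We can therefore couple $m$ rows $x$ from $P^0$ with $m$ rows $x'$ from $P^{\sigma^0}$ so that they differ only in the columns $U$. At most six edges of either tree meet $U$, and none of them is an edge $\{\ell,h\}$. For pinned $Q$, Lemma \ref{pin} bounds the transition probabilities on these edges below by a constant. Factorizing $Q$ from the root $h$, we see that all other factors agree at $x$ and $x'$. This gives the constant $C_2$.

Finally, $P^{\sigma}$ and $P^{\sigma^0}$ differ only in their leaf channels, each by $O(1/\Lambda)$. Their total variation on $m$ rows is $O(mp/\Lambda)=O(1/C_0)$, which is at most $1/100$. \QEDB

\section*{Appendix B: Proof of Theorem \ref{upper}}

We use the following form of the Milnor-Thom-Warren bound \cite[Theorem 6.2.1]{mat}: if $s\geq v\geq2$, then $s$ real polynomials of degree at most $k$ in $v$ variables have at most $(50ks/v)^v$ sign patterns in $\{-,0,+\}^s$.

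\begin{lemma}\label{count}
Assign at most $g\geq2$ real thresholds to each pair $(S,\xi)$, where $S\subseteq V$ and $\xi$ is an outcome on $S$. Classify the pairs $(E,Q)$ by $E$ and by the signs of all differences between the $Q_S(\xi)$ and their thresholds. There are at most $\exp\{Cp(p+\log g)\}$ classes.
\end{lemma}
{\it Proof of Lemma \ref{count}}:
For each of at most $p^p$ forests, the differences are at most $(\alpha+1)^pg$ polynomials of degree at most $p$ in at most $\alpha^2p$ conditional probabilities. Apply the bound above, repeating polynomials if necessary. \QEDB

{\it The prior.}
Define $\pi_0$ as follows. Choose an integer $q\geq1$ with probability $2^{-q}$, choose a forest uniformly, and root it in a fixed way. Then choose each root or conditional probability vector uniformly among those whose entries are multiples of $2^{-q}$. Rounding a regular source with $2^q$ of order $np/\gamma$ shows that $\pi_0$ has redundancy $O(p\log(np))$.

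Put $c_2=1/500$, and define $\varepsilon>0$ by $72\varepsilon^2=c_2/8$. For $k\geq1$, let $n_k=2^{2^k}$. Let $\Gamma_k$ consist of the points $\pm\lambda_i$, where
$$\lambda_0=0\ ,\qquad\lambda_{i+1}=\lambda_i+\varepsilon\min\{\lambda_i,1\}+1/n_k\ ,$$
continued until $p\log(1/\gamma)$ is exceeded. Then $|\Gamma_k|=O(p+\log n_k)$.

Given $(E,Q)$, apply Lemma \ref{count} with the thresholds $e^\lambda\max\{Q_S(\xi),\gamma^p\}$, $\lambda\in\Gamma_k$. From each class that contains a regular source paired with its tree, choose one such pair. Let $W_k$ be the transition that moves $(E,Q)$ to a uniformly chosen one of these representatives. Put
$$W=\sum_{k\geq1}2^{-k}W_k\ ,\qquad\pi=\sum_{i\geq0}2^{-i-1}\pi_0W^i\ .$$
All these measures have countable support, and
\begin{equation}\label{iter}
\pi\geq\tfrac12\pi_0\ ,\qquad\pi\geq\tfrac12\pi W\ .
\end{equation}
The first inequality gives $R_n=O(p\log(np))$. For $n\geq p$, Proposition \ref{basic} then bounds the error by $\exp\{Cp\log n-cm\}$. It remains to bound it by $e^{Cu-cm}$, where $u:=p(p+\log\log n)$. We may assume that $m$ exceeds a large constant multiple of $u$.

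{\it Moving toward the source.}
Fix a regular $P$ with tree $T$, and take the least $k$ with $n_k\geq n$, so that $n_k\leq n^2$. For each $(E,Q)$, let $(T,Q')$ be the representative that $W_k$ uses for the class of $(T,P)$, and put
$$\phi(S,\xi):=\frac{Q_S(\xi)-P_S(\xi)}{Q_S(\xi)+P_S(\xi)}\ .$$
We have $P_S(\xi)\geq\gamma^p$, and $\min\{|\lambda|,1\}\leq3|\tanh(\lambda/2)|$ for all $\lambda$. The spacing of $\Gamma_k$ therefore gives
\begin{equation}\label{closer}
\Big|\log\frac{Q'_S(\xi)}{P_S(\xi)}\Big|\leq3\varepsilon|\phi(S,\xi)|+\frac1n\qquad\text{for all }(S,\xi)\ .
\end{equation}
By Lemma \ref{count}, $W$ moves $(E,Q)$ to $(T,Q')$ with probability at least $e^{-Cu}$. By (\ref{iter}), for any set $\cB$ of pairs and any frame $x$,
\begin{equation}\label{move}
M(T,x)\geq e^{-Cu}\int_\cB Q'(x)\,d\pi\ .
\end{equation}

Define
$$\Delta(Q):=\sum_{i=1}^n\sum_\xi\{Q_{S_i}(\xi)+P_{S_i}(\xi)\}\phi(S_i,\xi)^2\geq\frac12\sum_{i=1}^n\|Q_{S_i}-P_{S_i}\|_1^2\ .$$
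If $E\neq T$, then $\Delta(Q)\geq2\theta^2m$ by (\ref{sep}). The pairs with a wrong forest are thus covered by the shells
$$\cB_t=\{(E,Q):E\neq T,\ t\leq\Delta(Q)<2t\}\ ,\qquad t=2^j\theta^2m,\ j\geq1\ .$$
Fix a shell with $\pi(\cB_t)>0$.

{\it Upper bound on the shell.}
For $(E,Q)\in\cB_t$, obtain $\psi$ by rounding $\phi$ toward zero to the set $\{0\}\cup\{\pm2^{-i}:0\leq i\leq\lceil\log_2n\rceil\}$. Since $\phi(S,\xi)$ increases with $Q_S(\xi)$, Lemma \ref{count} shows that at most $e^{Cu}$ functions $\psi$ occur. Moreover,
$$\phi^2\geq\phi\psi\geq\psi^2\geq\phi^2/4-n^{-2}\ .$$
The statistic $\Psi(x)=\sum_i\psi(S_i,x_i)$ therefore has variance at most $2t$ under both $P$ and $Q$, and
$$\EE_Q\Psi-\EE_P\Psi\geq\Delta(Q)/4-2/n\geq t/5\ .$$
By Bernstein's inequality, the test with threshold $\EE_P\Psi+t/10$ has both error probabilities at most $e^{-c_2t}$.

Let $\cG_t$ be the event that all these tests accept $P$. Then $P(\cG_t^c)\leq e^{Cu-c_2t}$, and $Q(\cG_t)\leq e^{-c_2t}$ throughout the shell. By Markov's inequality, except with probability $e^{Cu-c_2t}+e^{-c_2t/2}$,
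\begin{equation}\label{num}
\int_{\cB_t}Q(x)\,d\pi\leq e^{-c_2t/2}\pi(\cB_t)P(x)\ .
\end{equation}

{\it Lower bound on the moved shell.}
For a single row, put $\lambda=\log(Q'_S/P_S)$, so that $|\lambda|\leq1$ by (\ref{closer}). Then
$$\sum_\xi\frac{P_S^2}{Q_S'}=1+\sum_\xi P_S(e^\lambda+e^{-\lambda}-2)\leq1+2\sum_\xi P_S\lambda^2\ .$$
Multiplying over the rows and using (\ref{closer}) gives
$$\EE_P\frac{P(x)}{Q'(x)}\leq\exp\{36\varepsilon^2\Delta(Q)+4/n\}\leq e^{1+c_2t/8}\ .$$
Apply Jensen's inequality to the average over the shell, and then Markov's inequality. Except with probability $e^{1-c_2t/8}$,
\begin{equation}\label{den}
\int_{\cB_t}Q'(x)\,d\pi\geq e^{-c_2t/4}\pi(\cB_t)P(x)\ .
\end{equation}

Summed over the shells, the exceptional probabilities are at most $e^{Cu-cm}$. Outside these events, (\ref{move})--(\ref{den}) give
$$\sum_{E\neq T}M(E,x)\leq\sum_te^{Cu-c_2t/4}M(T,x)<M(T,x)\ ,$$
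so the Bayes rule selects $T$. \QEDB

\end{document}
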